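# Non-uniqueness of linear factorizations of truncated random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutch and Theis proved that a random vector with finite covariance has an essentially unique linear decomposition into independent irreducible components. We ask how much of this remains if the vector is observed only inside an open convex window, and the components are required to be irreducible on that window. For every $n\ge3$ and every bounded window in $\mathbb R^n$, we construct a purely atomic distribution of full support for which every partition of $n$ into at least two parts occurs as the list of dimensions of an irreducible factorization. For positive continuous densities the dimensions are unique, but the subspaces need not be, and we parametrize all factorizations. If no component has a quadratic log-density, they form a family with at most $\binom{\lfloor n/2\rfloor}{2}$ parameters. Exponential variables with random rates attain this bound.

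*Keywords:* independent subspace analysis, truncation, quasi-independence, identifiability, integral quadratic forms

*MSC:* 62E10, 62H25, 11E12

## 1. Introduction

Consider an invertible linear mixture $\mathbf X$ of independent sources. If the sources are scalar and at most one is Gaussian, the distribution of $\mathbf X$ determines them up to order and scale [3]. This is the basis of Independent Component Analysis (ICA). Independent Subspace Analysis (ISA) allows the sources to be vectors [2]. Gutch and Theis [8] showed that, if $\mathbf X$ has finite covariance, vector sources are also essentially unique, provided that the Gaussian ones are merged and the others are *irreducible*, meaning that they cannot be split further. In particular, the dimensions of the sources need not be known in advance.

For ICA, uniqueness can be proved by diagonalizing the Hessian of the log-density [11, 17]. That argument is local, so it also applies to *truncated* data, where $\mathbf X$ is recorded only when it falls into some region. The proof in [8] likewise rests on a logarithmic Hessian. Can their theorem be strengthened to a local one?

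We call a nonempty open convex set $\Omega\subset\mathbb R^n$ a *window*. A measure *factorizes* on $\Omega$ if, in suitable linear coordinates, it is the restriction of a product measure. Dependence that occurs only outside $\Omega$ can never be detected, so we require the components to be irreducible on the window itself. Precise definitions are given in Section 2.

Our first result shows that even the dimensions can then be completely undetermined.

**Theorem 1.1.** *For every $n\ge3$ there is a locally finite, purely atomic measure $\mu$ on $\mathbb R^n$, with a dense set of atoms, that has the following property. For every partition $n=m_1+\dots+m_M$ with $M\ge2$, there is a decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_M$ with $\dim V_j=m_j$ that is an irreducible factorization of $\mu$ on every window.*

*In particular, let $\Omega$ be a bounded window. For each such partition there is a bounded random vector with independent, irreducible, non-Gaussian components of dimensions $m_1,\dots,m_M$, and all these vectors have the same conditional distribution given $\Omega$.*

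No further partition can occur, since $M=1$ would mean that $\mu$ does not split at all. For $n\le2$ the dimensions are trivially unique.

Our second result determines exactly what survives for positive continuous densities. The local counterpart of a Gaussian is a *quadratic* component, one whose log-density is a polynomial of degree at most two. An *ISA on $\Omega$* is a factorization $V_0\oplus V_1\oplus\dots\oplus V_M$ in which the component on $V_0$ is quadratic and the others are irreducible and not quadratic. We allow $V_0=\{0\}$ and ignore the order of $V_1,\dots,V_M$.

**Theorem 1.2.** *Let $\mu$ have a positive continuous density on a window $\Omega\subset\mathbb R^n$. Fix an ISA on $\Omega$, with component log-densities $f_0,\dots,f_M$. Let $r_0$ be the rank of the Hessian of $f_0$, and for $i\ge1$ let $r_i$ be the dimension of $\{v\in V_i:\partial_vf_i\text{ is affine}\}$.*

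*(i) All ISAs on $\Omega$ have the same $\dim V_0$ and, up to order, the same $\dim V_1,\dots,\dim V_M$.*

*(ii) The ISAs on $\Omega$ are parametrized bijectively, through the maps (5) below, by $\mathbb R^\delta$, where*
$$\delta=\sum_{0\le i<j\le M}r_ir_j+(\dim V_0-r_0)(n-\dim V_0).$$

*(iii) If $V_0=\{0\}$, then $\delta\le\binom{\lfloor n/2\rfloor}{2}$, and this bound is attained for every $n$.*

*(iv) If the density has a strict local maximum in $\Omega$, then $\delta=0$, so the ISA is unique.*

Section 2 contains the definitions and two basic lemmata. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 compares the results with earlier work and lists open questions. One arithmetic lemma is proved in the appendix.

## 2. Definition of factorizations on a window

### 2.1. Notation

For a decomposition $\mathbb R^n=\bigoplus_iV_i$, we write $P_i$ for the associated projections. The components of a random vector $\mathbf X$ are then the vectors $P_i\mathbf X$. If $\Omega$ is a window, then $\Omega_i:=P_i\Omega$ is a window in $V_i$.

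A *measure on a window* is always a Borel measure that is finite on compact subsets and positive on nonempty open subsets. Derivatives are taken in the sense of distributions, and $\partial_v$ is the derivative in direction $v$.

### 2.2. Irreducibility

**Definition 2.1.** *Let $\mu$ be a measure on a window $\Omega$. A decomposition $\mathbb R^n=\bigoplus_iV_i$ is a* factorization *of $\mu$ on $\Omega$ if there are measures $\mu_i$ on $\Omega_i$, called its* components, *such that $\mu=(\bigotimes_i\mu_i)|_\Omega$. A measure is* irreducible *if it has no factorization into two nonzero subspaces. A factorization is* irreducible *if every $\mu_i$ is irreducible on $\Omega_i$.*

In fixed coordinates, this product property is known as quasi-independence [7, 18]. It is what remains of independence after conditioning on $\mathbf X\in\Omega$.

**Lemma 2.1.** *The components of a factorization are determined up to constant factors. A decomposition $V_i=W\oplus W'$ is a factorization of $\mu_i$ on $\Omega_i$ if and only if replacing $V_i$ by $W$ and $W'$ gives a factorization of $\mu$ on $\Omega$.*

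*Proof.* Every point of $\Omega_i$ has a neighborhood $B_i$ that is a side of an open box $B=\sum_jB_j$ with compact closure in $\Omega$. On $B_i$, the measure $\mu_i$ is a positive multiple of the image of $\mu|_B$ under $P_i$. So any two choices of $\mu_i$ are locally proportional, and hence proportional on the connected set $\Omega_i$.

If $\mu_i$ factorizes, substituting its factors refines the factorization of $\mu$. Conversely, given the refined factorization, the product of the components on $W$ and $W'$, restricted to $\Omega_i$, is a possible choice of $\mu_i$. □

### 2.3. The Hessian and its properties

Suppose that $\mu$ has density $e^f$ with $f$ continuous. We put
$$H(a,b):=\partial_a\partial_bf .$$
This is a symmetric bilinear form on $\mathbb R^n$ whose values are distributions on $\Omega$.

**Lemma 2.2.** *A decomposition $\bigoplus_iV_i$ is a factorization of $\mu$ if and only if $H(V_i,V_j)=0$ for all $i\ne j$. In that case $f=\sum_if_i\circ P_i$ with continuous functions $f_i$ on $\Omega_i$.*

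*Proof.* If $\mu$ factorizes, then on every small box its density is a constant times the product of its marginal densities. Hence the mixed derivatives of $f$ vanish.

For the converse, first let $f$ be smooth. Its partial differential along $V_i$ is constant on the fibers of $P_i$ in $\Omega$, because these are convex. It therefore defines a closed one-form on the convex set $\Omega_i$, which has a primitive $f_i$. The function $f-\sum_if_i\circ P_i$ is constant, and we absorb it into one of the $f_i$.

For continuous $f$, apply this to mollifications of $f$, defined on convex sets that exhaust $\Omega$. Normalize the summands to have equal values at one base point. On a small box, the increments of each summand are increments of the mollified function, so they converge uniformly. Since $\Omega_i$ is connected, the summands converge locally uniformly to the required functions $f_i$. □

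## 3. Non-uniqueness of the dimensions

We prove Theorem 1.1 in several steps. The factorizations of our measure will be the orthogonal decompositions of a quadratic lattice that satisfy a congruence condition. The form is indefinite, which provides many decompositions. The congruence condition restricts the determinants of the summands, which prevents them from splitting further. Fix $n\ge3$ throughout.

### 3.1. The ring of coordinates

Let $\varepsilon=(1-\sqrt5)/2$, $\mathbb K=\mathbb Q(\sqrt5)$ and $\mathcal O=\mathbb Z[\varepsilon]\subset\mathbb R$. We write $x^*$ for the Galois conjugate of $x$, applied entrywise to vectors and matrices. Then
$$-1<\varepsilon<0,\qquad \varepsilon^*>1,\qquad \varepsilon\varepsilon^*=-1 .$$

The ring $\mathcal O$ is a principal ideal domain with units $\pm\varepsilon^k$. Consequently every nonzero ideal is dense in $\mathbb R$ and has a generator $c$ that is totally positive, that is, $c>0$ and $c^*>0$. The pairs $(x,x^*)$ with $x\in\mathcal O$ form a lattice in $\mathbb R^2$. We denote the completions at a prime ideal $\mathfrak p$ by $\mathcal O_{\mathfrak p}$ and $\mathbb K_{\mathfrak p}$.

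**Remark 3.1.** A prime $p\equiv17\pmod{40}$ is a square in $\mathbb Z_2$ and remains prime in $\mathcal O$. An element of $\mathcal O/p\mathcal O=\mathbb F_{p^2}$ is a square if and only if its norm is a square in $\mathbb F_p$. By Hensel's lemma, $\varepsilon$ and all rational integers prime to $p$ are therefore squares in $\mathcal O_p$.

### 3.2. Construction of the measure

Let $\mathcal P$ be the set of partitions $\mathbf m=(m_1,\dots,m_{M(\mathbf m)})$ of $n$ with at least two parts. For each $\mathbf m$, divide $\{1,\dots,n\}$ into consecutive intervals $I_{\mathbf m,j}$ of lengths $m_j$. Define
$$J=\prod_{\mathbf m\in\mathcal P}\{1,\dots,M(\mathbf m)\},\qquad J_{\mathbf m,j}=\{t\in J:t_{\mathbf m}=j\}.$$
For each $\mathbf m$, the sets $J_{\mathbf m,j}$ partition $J$. We identify sets with their indicator vectors over $\mathbb F_2$.

**Lemma 3.1.** *There are $N\ge n$ and a linear map $\chi:\mathbb F_2^J\to\mathbb F_2^n\times\mathbb F_2^{N-n}$ such that, for all $\mathbf m$ and $j$:*

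*(i) $\chi(J_{\mathbf m,j})=(I_{\mathbf m,j},0)$;*

*(ii) if $\Sigma\subset J_{\mathbf m,j}$ and $\chi(\Sigma)=(I,0)$, then $I=\emptyset$ or $I=I_{\mathbf m,j}$.*

*Proof.* Let $\mathcal C$ be the span of the sets $J_{\mathbf m,j}$. It consists of the functions $t\mapsto\sum_{\mathbf m}\varphi_{\mathbf m}(t_{\mathbf m})$. Send such a function to $\sum_{\mathbf m,j}\varphi_{\mathbf m}(j)I_{\mathbf m,j}\in\mathbb F_2^n$. This is well defined: if the function is zero, then each $\varphi_{\mathbf m}$ is constant and these constants sum to zero, so the image is zero.

Extend this map linearly to $\mathbb F_2^J$ and take it as the first part of $\chi$. Take the quotient map onto $\mathbb F_2^J/\mathcal C$ as the second part. Then (i) holds.

In (ii), we have $\Sigma\in\mathcal C$, say $\Sigma(t)=\sum_{\mathbf m'}\varphi_{\mathbf m'}(t_{\mathbf m'})$. Since $M(\mathbf m)\ge2$, there is an index $j'\ne j$, and $\Sigma$ vanishes on $J_{\mathbf m,j'}$. Thus the sum over $\mathbf m'\ne\mathbf m$ is constant, and $\Sigma(t)$ depends only on $t_{\mathbf m}$. It follows that $\Sigma=\emptyset$ or $\Sigma=J_{\mathbf m,j}$. □

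By Dirichlet's theorem we can choose distinct primes $p_t\equiv17\pmod{40}$ for $t\in J$. Put $d(\Sigma)=\prod_{t\in\Sigma}p_t$.

For $\mathbf m\in\mathcal P$, form the diagonal matrix whose block on $I_{\mathbf m,j}$ is
$$\operatorname{diag}\big(1,\dots,1,d(J_{\mathbf m,j})\big),$$
and multiply its $(n,n)$ entry by $\varepsilon$. Call the result $A_{\mathbf m}$. Each $A_{\mathbf m}$ has determinant $\varepsilon d(J)$ and signature $(n-1,1)$, while $A_{\mathbf m}^*$ is positive definite. We set $A:=A_{(1,\dots,1)}$.

The elements $-1$, $\varepsilon$ and $p_t$ ($t\in J$) are multiplicatively independent modulo squares in $\mathbb K$, as their valuations and signs show. By Chebotarev's theorem, each pattern of quadratic characters on them occurs at infinitely many prime ideals. Choose distinct prime ideals $\mathfrak q_1,\dots,\mathfrak q_N$, not dividing $2d(J)$, such that modulo $\mathfrak q_l$:

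- $-1$ and $\varepsilon$ are squares;
- $p_t$ is a square exactly when the $l$-th entry of $\chi(\{t\})$ is zero.

Let $\mathfrak f=\mathfrak q_1\cdots\mathfrak q_N$. For $a\in\mathcal O$ prime to $\mathfrak f$, let $s(a)\in\mathbb F_2^N$ have $l$-th entry zero exactly when $a$ is a square modulo $\mathfrak q_l$. For every unit $u$, every $\Sigma\subset J$ and every $I\subset\{1,\dots,n\}$, we then have
$$s\big(u\,d(\Sigma)\big)=\chi(\Sigma),\qquad s\Big(\prod_{i\in I}A_{ii}\Big)=(I,0).\tag{1}$$
The second identity follows from the first and from Lemma 3.1(i) for the partition $(1,\dots,1)$.

For $x\in\mathcal O^n$, let $h(x)$ be the number of coordinates of $x$ that are not in $\mathfrak f$. Our measure is
$$\mu=\sum_{x\in\mathcal O^n}e^{-w(x)}\delta_x,\qquad w(x)=(x^\top Ax)^*+h(x).\tag{2}$$
Its atoms are dense. A bounded set contains $O(R^n)$ atoms with $|x^*|\le R$ as $R\to\infty$, and $w(x)\ge c|x^*|^2$ for some $c>0$. So $\mu$ is locally finite.

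### 3.3. The factorizations of the measure

For $I\subset\{1,\dots,n\}$, let $D_I$ be the diagonal matrix with ones at the indices in $I$ and zeros elsewhere.

**Lemma 3.2.** *Let $\Omega$ be any window. A decomposition $\bigoplus_jV_j$ is a factorization of $\mu$ on $\Omega$ if and only if*

*(i) every $P_j$ has entries in $\mathcal O$;*

*(ii) the $V_j$ are pairwise orthogonal with respect to $A$;*

*(iii) every $P_j$ is congruent modulo $\mathfrak f$ to some $D_{I_j}$.*

*Proof.* Assume (i)–(iii). Then $\mathcal O^n=\bigoplus_j(V_j\cap\mathcal O^n)$, the sets $I_j$ partition $\{1,\dots,n\}$, and $w(x)=\sum_jw(P_jx)$. Hence $\mu$ is the product of its restrictions to the subspaces $V_j$. These are locally finite, and their atoms $P_j\mathcal O^n$ are dense in $V_j$.

Conversely, suppose that $\mu$ factorizes on $\Omega$. Choose $x_0\in\Omega$ with all coordinates in $\mathfrak f$. For $v\in\mathcal O^n$, put $a=P_jv$ and $b=v-a$. For large $k$, the four points in the following identity lie in $\Omega$, so the product structure gives
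$$\mu\{x_0\}\,\mu\{x_0+\varepsilon^kv\}=\mu\{x_0+\varepsilon^ka\}\,\mu\{x_0+\varepsilon^kb\}.$$
The left side is positive and $\varepsilon$ is a unit. Therefore $a\in\mathcal O^n$, which proves (i).

We have $h(x_0+\varepsilon^ky)=h(y)$ for all $y\in\mathcal O^n$. Taking logarithms thus yields
$$2(\varepsilon^*)^{2k}(a^\top Ab)^*+h(v)-h(a)-h(b)=0$$
for all large $k$. It follows that $a^\top Ab=0$ and $h(v)=h(a)+h(b)$.

As $v$ varies, $a$ and $b$ range independently over spanning subsets of $V_j$ and $\ker P_j$. This proves (ii). If $v$ is a standard basis vector, then $h(v)=1$, so one of $a,b$ is zero modulo $\mathfrak f$. This proves (iii). □

The next lemma supplies a decomposition for every partition. It is an application of strong approximation, and its proof is in the appendix.

**Lemma 3.3.** *For every $\mathbf m\in\mathcal P$ there is $T\in\mathrm{GL}_n(\mathcal O)$ such that $T^\top AT=A_{\mathbf m}$ and $T$ is block diagonal modulo $\mathfrak f$, with blocks indexed by the intervals $I_{\mathbf m,j}$.*

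*Proof of Theorem 1.1.* Fix $\mathbf m\in\mathcal P$ and take $T$ from Lemma 3.3. Let $V_j$ be spanned by the columns of $T$ with indices in $I_{\mathbf m,j}$. These subspaces are $A$-orthogonal. Their projections $P_j=TD_{I_{\mathbf m,j}}T^{-1}$ have entries in $\mathcal O$ and are congruent to $D_{I_{\mathbf m,j}}$ modulo $\mathfrak f$. By Lemma 3.2, they form a factorization on every window.

Suppose that, on some window, the $j$-th component factorizes along $V_j=W\oplus W'$. By Lemmata 2.1 and 3.2, the module $V_j\cap\mathcal O^n$ is the orthogonal sum of the free modules $W\cap\mathcal O^n$ and $W'\cap\mathcal O^n$. Their Gram determinants lie in $\mathcal O$, and their product is a unit times $d(J_{\mathbf m,j})$. Since the $p_t$ are prime in $\mathcal O$, the Gram determinant of $W\cap\mathcal O^n$ equals $u\,d(\Sigma)$ for some unit $u$ and some $\Sigma\subset J_{\mathbf m,j}$.

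The projection onto $W$ is congruent to some $D_I$ modulo $\mathfrak f$. Modulo each $\mathfrak q_l$, a basis of the direct summand $W\cap\mathcal O^n$ therefore reduces to a basis of the coordinate subspace indexed by $I$. So $|I|=\dim W$, and $u\,d(\Sigma)$ agrees modulo $\mathfrak q_l$ with $\prod_{i\in I}A_{ii}$ up to a nonzero square. By (1),
$$\chi(\Sigma)=(I,0).$$
Lemma 3.1(ii) now gives $\dim W\in\{0,m_j\}$. Hence the factorization is irreducible.

Finally, let $\Omega$ be bounded. The component $\mu_j$ is the restriction of $\mu$ to the bounded set $\Omega_j\subset V_j$, so it is finite. Take independent vectors $\mathbf S_j$ with laws proportional to $\mu_j$. They are bounded, irreducible and non-Gaussian. The conditional law of $\sum_j\mathbf S_j$ given $\Omega$ is $\mu|_\Omega/\mu(\Omega)$, which does not depend on $\mathbf m$. □

## 4. Factorizations of positive densities

We now prove Theorem 1.2.

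**Assumption A.** *The measure $\mu$ has density $e^f$ on the window $\Omega$, with $f$ continuous, and $V_0\oplus\dots\oplus V_M$ is an ISA on $\Omega$.*

An ISA always exists: split until all components are irreducible, and then merge the quadratic ones. In this section, orthogonality and self-adjointness refer to the form $H$ of Section 2.3.

### 4.1. The quadratic directions

Define
$$G=\{v\in\mathbb R^n:\partial_v\partial_a\partial_bf=0\text{ for all }a,b\}.$$
This is the space of directions in which the derivative of $f$ is affine. For $v\in G$, each $H(v,a)$ is a real constant.

By Lemmata 2.1 and 2.2, an ISA can be described using only $H$ and $G$. It is an orthogonal decomposition with $V_0\subset G$ in which each other summand is not contained in $G$ and has no nontrivial orthogonal decomposition.

The following argument goes back to Harrison's work on forms of higher degree [9].

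**Lemma 4.1.** *If $P$ and $Q$ are self-adjoint, then $PG\subset G$, and $PQ-QP$ has range in $G$.*

*Proof.* In the symmetric trilinear form $t(a,b,c)=\partial_a\partial_b\partial_cf$, a self-adjoint map can be moved from any argument to any other. This gives the first claim. The second follows from
$$t(PQa,b,c)=t(Qa,Pb,c)=t(a,Pb,Qc)=t(Pa,b,Qc)=t(QPa,b,c).\qquad\square$$

The projections of a factorization are self-adjoint. Hence $G=V_0\oplus G_1\oplus\dots\oplus G_M$, where $G_i=G\cap V_i$ has dimension $r_i$.

**Lemma 4.2.** *For $i\ge1$ there are linear coordinates $(\xi_i,\eta_i,\zeta_i)$ on $V_i$, with $\xi_i,\eta_i\in\mathbb R^{r_i}$, such that $G_i=\{\eta_i=0,\zeta_i=0\}$ and*
$$H(a,b)=\xi_i(a)^\top\eta_i(b)+\eta_i(a)^\top\xi_i(b)+R_i(a,b)\qquad(a,b\in V_i),$$
*where $R_i$ vanishes whenever one of its arguments lies in $G_i$. In particular, $2r_i\le\dim V_i$.*

*Proof.* Let $0\ne v\in G_i$. If $H(v,v)\ne0$, the kernel of $H(v,\cdot)$ is an orthogonal complement of $\mathbb Rv$ in $V_i$. If $H(v,\cdot)=0$ on $V_i$, every complement is orthogonal. In either case irreducibility gives $V_i=\mathbb Rv\subset G$, which is excluded.

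So $H$ vanishes on $G_i\times G_i$ by polarization, and $v\mapsto H(v,\cdot)$ is injective on $G_i$. Choose a basis $v_1,\dots,v_{r_i}$ of $G_i$, and let the entries of $\eta_i$ be the linear forms $H(v_l,\cdot)$. Complete them by $\zeta_i$ to coordinates on $V_i/G_i$. Let the entries of $\xi_i$ be linear forms on $V_i$ dual to the $v_l$. Substituting $a=v_l$ shows that $R_i(v_l,b)=0$. □

Thus $f_i=\xi_i^\top(\eta_i+c_i)+g_i(\eta_i,\zeta_i)$ for some vector $c_i$ and some function $g_i$. Given the other coordinates, $\xi_i$ has a truncated exponential density whose parameter is an affine function of $\eta_i$.

On $V_0$, choose coordinates $(u,z)$ with $u\in\mathbb R^{r_0}$ in which the Hessian of $f_0$ is $\operatorname{diag}(B,0)$ with $B$ invertible. Concatenate the remaining coordinates into $\xi,\eta,\zeta$. Then $G=\{\eta=0,\zeta=0\}$ and
$$H(a,b)=u(a)^\top Bu(b)+\xi(a)^\top\eta(b)+\eta(a)^\top\xi(b)+R(a,b),\tag{3}$$
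where $R(a,b)=\sum_{i\ge1}R_i(P_ia,P_ib)$ depends only on the classes of $a$ and $b$ modulo $G$.

### 4.2. Comparison of two factorizations

**Lemma 4.3.** *Let $V_0'\oplus\dots\oplus V'_{M'}$ be another ISA. Then $M'=M$ and, after reordering,*
$$V_i'=\{v+N_iv:v\in V_i\}\qquad(1\le i\le M)\tag{4}$$
*for linear maps $N_i:V_i\to G$ with $P_iN_i=0$.*

*Proof.* Let $Q_j$ be the projections of the second ISA. By Lemma 4.1, the $P_i$ and $Q_j$ induce commuting projections $\bar P_i$ and $\bar Q_j$ on $\mathbb R^n/G$. Those with index $0$ vanish, and the others do not.

Fix $i\ge1$ and choose $j$ with $\bar P_i\bar Q_j\ne0$. The map $L=P_iQ_j|_{V_i}$ is self-adjoint on $V_i$. Its Fitting decomposition $V_i=\ker L^n\oplus\operatorname{im}L^n$ is therefore orthogonal. By irreducibility, $L$ is nilpotent or invertible.

On $V_i/G_i$, the map $L$ induces a nonzero idempotent. So $L$ is invertible and this idempotent is the identity, that is, $\bar P_i\bar Q_j=\bar P_i$. Exchanging the two ISAs shows that $Q_jP_i|_{V_j'}$ is invertible and that $\bar Q_j\bar P_i=\bar Q_j$.

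Consequently $\bar P_i=\bar Q_j$, and $P_i$ maps $V_j'$ bijectively onto $V_i$. Since both families of induced projections sum to the identity, $i\mapsto j$ is a bijection. Finally, $v'-P_iv'\in G$ for every $v'\in V_j'$, which gives (4). □

Let $r=r_1+\dots+r_M$. Consider the following linear maps, which leave all coordinates not shown unchanged:
$$\begin{aligned}
S_K&:\quad \xi\mapsto\xi+K\eta,\\
E_C&:\quad u\mapsto u+C\eta,\qquad \xi\mapsto\xi-C^\top Bu-\tfrac12C^\top BC\eta,\\
Z_F&:\quad z\mapsto z+F(\xi,\eta,\zeta).
\end{aligned}\tag{5}$$
Here $K$ is an antisymmetric $r\times r$ matrix whose diagonal blocks, of sizes $r_1,\dots,r_M$, are zero. The $r_0\times r$ matrix $C$ and the linear map $F$ are arbitrary. The triples $(K,C,F)$ form a vector space of dimension $\delta$.

**Lemma 4.4.** *The assignment $(K,C,F)\mapsto(Z_FE_CS_KV_i)_{0\le i\le M}$ is a bijection onto the set of ISAs on $\Omega$.*

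*Proof.* The maps (5) are invertible, fix $\eta$ and $\zeta$, and preserve the quadratic form $u^\top Bu+2\xi^\top\eta$. By (3), they preserve $H$ and $G$. They therefore send ISAs to ISAs.

Now take any ISA $(V_i')$, written as in (4). Put $W=\bigoplus_{i\ge1}V_i$ and $W'=\bigoplus_{i\ge1}V_i'$. We recover $C$, $F$ and $K$ in turn.

For $g\in V_0'\subset G$ and $v\in V_i$, orthogonality gives
$$0=H(g,v+N_iv)=u(g)^\top Bu(N_iv)+\xi_i(g)^\top\eta_i(v).\tag{6}$$
If $u(g)=0$, then (6) forces $\xi(g)=0$. So $(u,z)$ is injective on $V_0'$. Since $\dim V_0'=\dim V_0$, it takes every value there.

As $B$ is invertible, (6) now shows that $u(N_iv)=0$ whenever $\eta_i(v)=0$. Thus $u=C\eta$ on $W'$ for a unique matrix $C$. Equation (6) becomes $\xi(g)=-C^\top Bu(g)$, which means that $V_0'=E_CV_0$.

A vector of $W'$ with $(\xi,\eta,\zeta)=0$ also has $u=0$. It then lies in $V_0'$, and so it is zero. Hence $(\xi,\eta,\zeta)$ are coordinates on $W'$, and $z=F(\xi,\eta,\zeta)$ on $W'$ for a unique linear map $F$.

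The map $E_C^{-1}Z_F^{-1}$ sends $V_0'$ to $V_0$ and $W'$ to $W$, and it induces the identity modulo $G$. After applying it, we have (4) with maps $N_i$ that take values in $G\cap W$. For $v\in V_i$ and $v'\in V_j$ with $i\ne j$, orthogonality reads
$$\xi_j(N_iv)^\top\eta_j(v')+\eta_i(v)^\top\xi_i(N_jv')=0 .$$
It follows that $\xi_j(N_iv)=K_{ji}\eta_i(v)$ for unique matrices $K_{ji}$, and that $K_{ji}=-K_{ij}^\top$. The transformed ISA is therefore $(S_KV_i)$.

This proves surjectivity. Applied to $(Z_FE_CS_KV_i)$, the same procedure returns $C$, $F$ and $K$, which proves injectivity. □

### 4.3. An extremal example

**Example 4.1.** Let $\eta$ have the gamma distribution with shape $3$ and rate $1$. Given $\eta$, let $\xi$ be exponential with rate $\eta$. The pair has finite covariance and density
$$\tfrac12\eta^3e^{-\eta-\xi\eta}\qquad(\xi,\eta>0).$$
The Hessian of its log-density is
$$\begin{pmatrix}0&-1\\-1&-3/\eta^2\end{pmatrix}.$$
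Nonzero vectors $a,b$ that are orthogonal on some window must satisfy $a_2b_2=0$ and $a_1b_2+a_2b_1=0$. This forces $a_2=b_2=0$, so they are parallel. The pair is therefore irreducible on every window in the open quadrant. It is not quadratic, and its space $G$ is the $\xi$-axis.

Let $\mathbf X=(\boldsymbol\xi,\boldsymbol\eta)$ consist of $k$ independent copies of this pair. For an antisymmetric $k\times k$ matrix $K$, put $\mathbf X_K=(\boldsymbol\xi+K\boldsymbol\eta,\boldsymbol\eta)$. Since $\eta^\top K\eta=0$, the densities of $\mathbf X$ and $\mathbf X_K$ coincide on the window
$$\Omega_K=\{\eta>0,\ \xi>0,\ \xi>K\eta\},$$
where the inequalities hold entrywise. For $K\ne0$, the two vectors have different independent subspaces. The probability of $\Omega_K$ tends to one as $K\to0$, so a truncation of arbitrarily small probability can destroy exact uniqueness.

*Proof of Theorem 1.2.* Parts (i) and (ii) follow from Lemmata 4.3 and 4.4.

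If $V_0=\{0\}$, then $\delta=\sum_{1\le i<j}r_ir_j\le\binom r2$, and $r\le\lfloor n/2\rfloor$ by Lemma 4.2. Equality holds for Example 4.1 with $k=\lfloor n/2\rfloor$. For odd $n$, we add one independent coordinate with density proportional to $e^{-x^4}$. This proves (iii).

If $\delta>0$, then either $r_i>0$ for some $i\ge1$, or $\dim V_0>r_0$. By (3), there is $v\ne0$ with $\partial_v^2f=0$. So $f$ is affine on every segment parallel to $v$ and has no strict local maximum. This proves (iv). □

## 5. Discussion and Conclusion

The theorem of Gutch and Theis [8] determines both the independent subspaces and their dimensions. Under truncation these two conclusions behave differently. For positive continuous densities the dimensions survive, while the subspaces survive exactly when $\delta=0$. For general distributions of full support, every list of dimensions with at least two entries can occur at once.

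The step of [8] that has no local counterpart is whitening. It supplies a positive definite form for which all independent subspaces are orthogonal. On a window, the forms that play this role may be indefinite, and both of our examples use this. The ambiguities $S_K$ and $E_C$ need a non-quadratic component of dimension at least two, so they do not appear in the Hessian arguments for ICA [11, 17].

Recent work extends identifiability in other directions, through partitioned independence [6], zero restrictions on moments or cumulants [12], and pairwise mean independence [14]. These results impose conditions on the moments or cumulants of the whole distribution, and such conditions are in general destroyed by truncation. We are not aware of an earlier treatment of uniqueness for truncated ISA.

Several of our tools are classical. Lemma 2.2 turns the problem for densities into joint block diagonalization by congruence, for which see [1]. Theorem 1.2(i) can also be derived from the decomposition theory of systems of real forms [16]. The explicit description in part (ii) uses, through Harrison's argument [9], the additional fact that the forms are Hessians of a single function. The maps $S_K$ and $E_C$ are built from the transformations of Eichler and Siegel [5].

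The idea behind Theorem 1.1 comes from the contrast between definite lattices, whose orthogonal decomposition is unique by the theorem of Eichler and Kneser [10], and indefinite ones. A familiar instance is the isometry between $E_8\perp\langle-1\rangle$ and $\langle1,\dots,1,-1\rangle$. Measures weighted by a function of the conjugate variable are the dense Dirac combs of aperiodic order [15]. The conclusion resembles Corner's examples of torsion-free abelian groups, which realize all partitions of the rank with a fixed number of parts [4]. Here the congruence weight in (2), together with Lemma 3.1, allows all numbers of parts simultaneously.

Two questions remain open. The measure in Theorem 1.1 is atomic, and we do not know whether the dimensions are unique for every absolutely continuous, or even every atomless, measure of full support on a window. Also, both theorems concern exact distributions. When $\delta=0$, it would be useful to know how the accuracy of subspace estimates from truncated samples depends on the distance to the conditionally exponential densities of Lemma 4.2.

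## Appendix A.

We use four standard facts about nondegenerate quadratic forms, all from O'Meara [13]. A form over $\mathcal O_{\mathfrak p}$ is *unimodular* if its matrix lies in $\mathrm{GL}_k(\mathcal O_{\mathfrak p})$. A *rotation* is an isometry of determinant one. The *spinor norm* $\theta$ is a homomorphism from the rotations to the nonzero field elements modulo squares.

**(Q1)** For $\mathfrak p\nmid2$, unimodular forms over $\mathcal O_{\mathfrak p}$ are equivalent if they have the same rank and the same determinant modulo squares (92:1).

**(Q2)** Forms over $\mathbb K$ that are equivalent over every completion, including the real ones, are equivalent over $\mathbb K$ (Hasse–Minkowski, 66:4).

**(Q3)** Every unit of $\mathcal O_{\mathfrak p}$ is the spinor norm of an integral rotation of a given unimodular form, provided that its rank is at least $2$ for $\mathfrak p\nmid2$, or at least $3$ for $\mathfrak p\mid2$ (92:5 and 93:20). For a form of rank at least $3$ over $\mathbb K$, every totally positive element is the spinor norm of a rotation over $\mathbb K$ (101:8).

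**(Q4)** Consider a form of rank at least $3$ over $\mathbb K$ that is indefinite at some real place. Let $\mathcal S$ be a finite set of prime ideals, and for each $\mathfrak p\in\mathcal S$ let $R_{\mathfrak p}$ be a rotation over $\mathbb K_{\mathfrak p}$ of spinor norm one. Then there are rotations over $\mathbb K$ that are integral at every prime outside $\mathcal S$ and arbitrarily close to $R_{\mathfrak p}$ at every $\mathfrak p\in\mathcal S$ (strong approximation, 104:4).

*Proof of Lemma 3.3.* For $\mathbf m=(1,\dots,1)$, take the identity matrix. We may therefore assume that some $m_j\ge2$.

*Local solutions.* For every prime ideal $\mathfrak p$ we find $T_{\mathfrak p}\in\mathrm{GL}_n(\mathcal O_{\mathfrak p})$ with $T_{\mathfrak p}^\top AT_{\mathfrak p}=A_{\mathbf m}$.

- If $\mathfrak p\mid2$, both forms are equivalent to $\operatorname{diag}(1,\dots,1,\varepsilon)$ by Remark 3.1.
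- If $\mathfrak p=p_t\mathcal O$, both are equivalent to $\operatorname{diag}(1,\dots,1,p_t)$, again by Remark 3.1.
- If $\mathfrak p\mid\mathfrak f$, the blocks of $A$ and $A_{\mathbf m}$ on each $I_{\mathbf m,j}$ are unimodular. Their determinants agree modulo squares by (1), Lemma 3.1(i) and Hensel's lemma. By (Q1), we can choose $T_{\mathfrak p}$ block diagonal.
- At every other prime, both forms are unimodular with the same determinant, and (Q1) applies.

*A solution over the field.* The signatures agree at both real places. By (Q2), there is $T_0\in\mathrm{GL}_n(\mathbb K)$ with $T_0^\top AT_0=A_{\mathbf m}$. For all but finitely many $\mathfrak p$, we have $\mathfrak p\nmid\mathfrak f$ and $T_0\in\mathrm{GL}_n(\mathcal O_{\mathfrak p})$. At these primes we take $T_{\mathfrak p}=T_0$.

Each $R_{\mathfrak p}:=T_{\mathfrak p}T_0^{-1}$ is an isometry of $A$. Changing the sign of the first row of $T_{\mathfrak p}$ where necessary makes it a rotation.

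*Correction of the spinor norms.* Only finitely many $\theta(R_{\mathfrak p})$ have odd valuation. Let $c$ be a totally positive generator of the product of the corresponding primes. By (Q3), there is a rotation of $A$ over $\mathbb K$ with spinor norm $c$. Multiply $T_0$ on the left by it, keeping all $T_{\mathfrak p}$ fixed. Every $\theta(R_{\mathfrak p})$ is now represented by a unit.

Let $\mathcal S$ be the finite set of primes that divide $\mathfrak f$ or at which the new $T_0$ is not in $\mathrm{GL}_n(\mathcal O_{\mathfrak p})$. For $\mathfrak p\in\mathcal S$, multiply $T_{\mathfrak p}$ on the left by an integral rotation of $A$ so that $\theta(R_{\mathfrak p})=1$. This is possible by (Q3). For $\mathfrak p\mid2$, the form $A$ is unimodular of rank $n\ge3$. For other $\mathfrak p$, at least $n-1\ge2$ of its diagonal entries are units. For $\mathfrak p\mid\mathfrak f$, we choose the rotation inside one block of size $m_j\ge2$, so that $T_{\mathfrak p}$ remains block diagonal.

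*Approximation.* Since $A$ is indefinite, (Q4) gives a rotation $R$ of $A$ over $\mathbb K$ that is integral outside $\mathcal S$ and close to $R_{\mathfrak p}$ for each $\mathfrak p\in\mathcal S$. Put $T=RT_0$. Then $T^\top AT=A_{\mathbf m}$, and $T\in\mathrm{GL}_n(\mathcal O_{\mathfrak p})$ for $\mathfrak p\notin\mathcal S$.

If the approximation is close enough, then for each $\mathfrak p\in\mathcal S$ the entries of $T-T_{\mathfrak p}$ lie in $\mathfrak p\mathcal O_{\mathfrak p}$. So $T$ is invertible over every $\mathcal O_{\mathfrak p}$, which means $T\in\mathrm{GL}_n(\mathcal O)$. It is block diagonal modulo every $\mathfrak q_l$, and hence modulo $\mathfrak f$. □
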